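\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Thk}{\operatorname{Th}}

\title{The Complexity of Primal Distributionally Robust Optimization:\\ Polynomially Many Scenarios Suffice under a Covariance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
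\maketitle

\begin{abstract}
Primal methods for distributionally robust optimization (DRO) replace the sample space by a finite pool of scenarios. Their general guarantees rest on covering arguments and are exponential in the dimension. We show that a covariance bound removes this dependence. The bound may be combined with any number of stable support, moment and local constraints, and the feasible set is arbitrary. Each uncertain constraint must be a Lipschitz function of a fixed number of linear forms of the $d$ random parameters. We modify the BiCS algorithm of Tian and Zeng by surrounding every generated scenario with a fixed Gaussian sample. For every fixed accuracy $\epsilon$, the numbers of iterations and scenarios are then polynomial in $d$, of degree $O(\epsilon^{-2}\log(1/\epsilon))$. Any scenario pool may need $d^{\Omega(\epsilon^{-2})}$ points. Cuts with frozen weights, and BiCS without the modification, can need $e^{\Omega(d)}$ iterations. Polynomial bounds also hold for individual, joint and combinatorial chance constraints, and for convex information that depends arbitrarily on the decision.
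\end{abstract}

\section{Introduction}

A DRO model protects a decision against every distribution in an ambiguity set. It can be solved by dualizing the inner problem, or by generating adverse distributions and keeping their scenarios in a master problem. The second approach requires little structure. Tian and Zeng \cite{TZ} recently developed it into the Bilevel Cutting Set (BiCS) framework, whose master problem re-optimizes the probability weights on all retained scenarios. They report strong performance, particularly on integer models.

The theory does not yet say how large this master problem must become. Termination proofs cover the decision set by small balls, and discretization bounds cover the sample space. Both covers are exponentially large. For binary decisions, the resulting guarantee is no better than enumeration. Nor is it known whether re-optimizing the weights changes the complexity of the method.

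This paper answers both questions for ambiguity sets that contain a covariance bound. We prove that polynomially many scenarios represent the worst case of all decisions simultaneously, up to any fixed accuracy. A variant of BiCS finds the scenarios it needs in polynomially many iterations, whichever worst-case distributions its oracle returns. Re-optimized weights are essential: with frozen weights, exponentially many cuts are necessary.

Section~\ref{sec:review} discusses earlier work and lists the contributions. Section~\ref{sec:dro} presents the algorithm and proves the polynomial bound. Section~\ref{sec:lower} gives lower bounds. Section~\ref{sec:ext} treats chance constraints and decision-dependent information, and Section~\ref{sec:conclusion} concludes.

\section{Review of Relevant Research}\label{sec:review}

\subsection{Solution Schemes and Their Guarantees}

Mutapcic and Boyd \cite{MB} bound the number of cutting-set iterations in robust optimization by a packing number that is exponential in the number of variables. In DRO, cutting methods add distributions with fixed weights \cite{MP,XLS}, single scenarios of a dual reformulation \cite{LuoM}, or entire supports \cite{LZ,TZ}. Tian and Zeng \cite{TZ} prove finite termination by compactness. They also show that their pooled cuts dominate fixed cuts, strictly so in a three-point example. For convex problems, the ellipsoid method gives polynomial oracle bounds \cite{DY}, but that argument does not apply to integer decisions.

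Discretization of moment ambiguity sets is quantified in \cite{LPX,LYZ,LeiM}. The errors are controlled by the covering radius of the pool, which is of order at least $N^{-1/d}$ for $N$ points in a full-dimensional sample space. The scenario reduction of \cite{Aigner} likewise compares each scenario with a representative. When only the scenarios themselves matter, as in robust optimization, small pools are weak: for a general convex body, a polynomial number of points guarantees only a factor of the form $\epsilon\sqrt d$ in \cite{Barvinok}, and a constant factor needs exponentially many.

The closest structural result is Popescu's projection property \cite{Popescu}. If only the mean and covariance are known, the worst case of a function of $a^\top x$ is a one-dimensional problem. The scenarios that realize it depend on $x$, and the property fails once a support or local information is added. Exact moment problems with supports are NP-hard \cite{BP}, and so are problems with general overlapping confidence regions \cite{WKS}.

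\subsection{Our Research Contributions}

To our knowledge, the following are the first bounds polynomial in the dimension for primal DRO with arbitrary feasible sets and general side information.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the iterations and scenarios of a modified BiCS algorithm. Corollary~\ref{cor:pool} gives one pool that serves all losses and decisions.
\item Theorem~\ref{thm:lower} shows that the degree of the scenario bound is optimal in $\epsilon$, up to a logarithm. Theorem~\ref{thm:sep} separates re-optimized from frozen weights exponentially.
\item Corollary~\ref{cor:chance} proves termination for the chance-constrained models of \cite{TZ}, with a small margin. The guarantee there is conditional on termination. Theorem~\ref{thm:dd} treats decision-dependent supports and moments, raised at the end of \cite{TZ}, when this information is convex.
\end{itemize}

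The proofs use several known ideas. Simulating a shifted Gaussian from a fixed sample is rejection sampling, as used in channel simulation \cite{HJMR}. Matching a mean by reweighting a random sample is familiar from cubature \cite{HLO} and from the approximation of the ball by zonotopes \cite{FLM}. Lemma~\ref{lem:transfer} regularizes a block Householder transformation \cite{SB}. Lemma~\ref{lem:packing} rests on the dual Sudakov inequality \cite{PT}.

\section{Standard DRO}\label{sec:dro}

Consider
\begin{equation}\label{eq:dro}
\min_{x\in\cX}\ c^\top x\quad\text{s.t.}\quad \sup_{\PP\in\cP_m}\E_\PP[f_m(\xi,x)]\le b_m,\qquad m\in[M].
\end{equation}
The set $\cX$ need not be convex or bounded. As in \cite{TZ}, a point of $\cX$ is \emph{$\epsilon$-optimal} if it violates each constraint by at most $\epsilon$ and its cost is at most the optimal value of \eqref{eq:dro}.

Rows are treated independently, so we usually drop $m$. We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

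\subsection{Ambiguity Sets and Losses}

Let $a\in\R^d$ be the random parameter, $\mu$ its nominal mean, and $\Sigma\succ0$ a bound on its second moment about $\mu$. We work with $\xi=\Sigma^{-1/2}(a-\mu)$.

\begin{definition}\label{def:P}
Given a Borel set $\cA\subseteq\R^d$, Borel functions $g_t:\cA\to\R$ indexed by an arbitrary set $\cT$, and $\gamma_0\ge0$, let
\[
\cP=\bigl\{\PP:\ \PP(\cA)=1,\ \ |\E_\PP\xi|\le\gamma_0,\ \ \E_\PP\xi\xi^\top\preceq I,\ \ \E_\PP g_t(\xi)\le\gamma_t\ \ \forall t\in\cT\bigr\}.
\]
For a finite set $S\subset\R^d$, put $\cP(S)=\{\PP\in\cP:\PP(S)=1\}$.
\end{definition}

For $\cT=\emptyset$ this is the set of Delage and Ye \cite{DY}. We measure the sensitivity of the side information in a second norm $\|\cdot\|$ satisfying $\|u\|\le|u|$, and fix a number
\[
\Lambda\ge\max\{1,\E\|G\|\}.
\]
Two choices are of particular interest:
\begin{align}
\|\xi\|&=\max_j\ |a_j-\mu_j|/\sqrt{\Sigma_{jj}}, &\Lambda^2&=2\log(2d),\label{eq:sup}\\
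\|\xi\|&=|a-\mu|/\sqrt{\operatorname{tr}\Sigma}, &\Lambda&=1.\label{eq:avg}
\end{align}
Neither requires any condition on the correlations in $\Sigma$.

\begin{assumption}[Stable information]\label{as:stable}
There is $\rho\in(0,1]$ with the following properties.
\begin{itemize}
\item[(i)] If $\xi\in\cA$, $\|v\|\le\rho$ and $\theta\in[0,1]$, then
\[
(1-\theta)\xi+\theta v\in\cA,\qquad g_t\bigl((1-\theta)\xi+\theta v\bigr)\le g_t(\xi)+\theta\quad\forall t\in\cT.
\]
\item[(ii)] Some finitely supported $\PP^\circ\in\cP$ satisfies $\E_{\PP^\circ}g_t\le\gamma_t-\rho$ for all $t\in\cT$.
\end{itemize}
\end{assumption}

Taking $\theta=1$ shows that $g_t\ge g_t(0)-1$, so the expectations in Definition~\ref{def:P} are well defined.

\begin{remark}[Admissible information]
Let $\mathcal B=\{v:\|v\|\le\rho\}$. Under \eqref{eq:sup}, this is the box of $\rho$ standard deviations around $\mu$. Condition (i) holds for every convex support containing $\mathcal B$, together with any collection of the following constraints.
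\begin{itemize}
\item \emph{Local information.} Take $g_t=\mathbf 1_{\{\xi\notin A_t\}}$, where $A_t\supseteq\mathcal B$ is convex. These constraints bound $\PP(A_t)$ from below. The regions need not be nested.
\item \emph{Convex moments.} Take $g_t\ge0$ convex, with $g_t\le1$ on $\mathcal B$. Under \eqref{eq:sup}, this includes all standardized absolute marginal moments of order at least one.
\item \emph{Nonconvex moments.} If $\|\xi\|\le\beta$ on $\cA$, take any $g_t$ with Lipschitz constant $1/(\beta+1)$ in $\|\cdot\|$. After scaling, this includes a Wasserstein ball in that norm. Under \eqref{eq:sup}, it also includes cross moments, lower bounds on variances and smoothed histograms.
\end{itemize}
Scaling a constraint also scales its margin in (ii).
\end{remark}

A \emph{frame} is a matrix $U\in\R^{d\times k}$ with $U^\top U=I$. A function on $\R^d$ is \emph{admissible} if it equals $\varphi(U^\top\xi)$ for a frame $U$ and a $1$-Lipschitz function $\varphi:\R^k\to\R$.

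\begin{assumption}[Losses]\label{as:loss}
For every $x\in\cX$, the function $f(\cdot,x)$ is admissible.
\end{assumption}

Both $U$ and $\varphi$ may depend on $x$ in any way. For example, let $\psi$ be $1$-Lipschitz. A row with loss $\psi(a^\top x)$ satisfies the assumption with $k=1$ after division by $\sqrt{x^\top\Sigma x}$, so $\epsilon$ is measured in standard deviations. This covers linear rows, newsvendor losses, and the violation slack used for almost-sure DRO in \cite{TZ}. We take $d,k,\rho,\Lambda$ to be common to all rows.

\subsection{A Primal Decomposition Method with Thickened Cuts}

\begin{definition}\label{def:stencil}
For $R\ge1$, a finite set $Z\subset\R^d$ is an \emph{$R$-stencil} if, for every $u$ with $|u|\le R$, there is a $Z$-valued random vector $z$ with
\[
\E z=u,\qquad \operatorname{Cov}(z)\preceq\tfrac12I,\qquad \|z-u\|\le\rho/2\ \text{ surely}.
\]
\end{definition}

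The points of $Z$ need not be near $u$ in the Euclidean norm. This is why a stencil can be much smaller than a net.

\begin{lemma}[Gaussian stencils]\label{lem:stencil}
Let $\sigma=\rho/(12\Lambda)$. With probability at least $1-e^{-d}$, a sample of $\lceil d\exp(CR^2\Lambda^2/\rho^2)\rceil$ independent copies of $\sigma G$ is an $R$-stencil.
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:stencil}.

\medskip
For a power of two $\theta_0<1$, let $\Theta=\{\theta_0,2\theta_0,4\theta_0,\dots,1\}$. The \emph{thickening} of a finite set $S$ is
\[
\Thk(S)=\{(1-\theta)\xi+\theta z:\ \xi\in S,\ \theta\in\Theta,\ z\in Z\}.
\]
Points outside $\cA$ receive no mass in $\cP(\Thk(S))$ and may be discarded.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: BiCS with thickened cuts}

\smallskip
\textbf{Step 0.} Fix $\epsilon\in(0,1]$. Let $\theta_0$ be the largest power of two not exceeding $\epsilon\rho^2/(272\sqrt k)$, and put $R=2\sqrt k/\theta_0$. For each row, take an $R$-stencil as in Lemma~\ref{lem:stencil}.

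\textbf{Step 1.} Set $\hat A_m=\supp\PP_m^\circ$ for $m\in[M]$.

\textbf{Step 2 (master problem).} Solve \eqref{eq:dro} with $\cP_m(\hat A_m)$ in place of $\cP_m$. Let $x^*$ be an optimal solution.

\textbf{Step 3 (subproblem).} For each $m$, obtain a finitely supported $\tilde\PP_m\in\cP_m$ that maximizes $\E f_m(\xi,x^*)$ to within $\epsilon/2$. If its value exceeds $b_m+\epsilon/2$, add $\supp\tilde\PP_m$ and $\Thk(\supp\tilde\PP_m)$ to $\hat A_m$.

\textbf{Step 4.} If no row triggered an update, return $x^*$. Otherwise go to Step 2.
}}

\medskip
The only change from \cite{TZ} is the addition of $\Thk(\supp\tilde\PP_m)$. Both problems use the true ambiguity constraints, so every cut is valid.

Let $\mathcal W$ be the $1$-Wasserstein distance on Euclidean $\R^k$. The laws on $\R^k$ with second moment matrix at most $I$ form a $\mathcal W$-compact set. Partition this set into $K(k,\epsilon)$ classes of diameter at most $\epsilon/4$, and put
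\begin{equation}\label{eq:N}
N_\epsilon=K(k,\epsilon)\exp\Bigl(\frac{Ck^6\Lambda^2}{\rho^6\epsilon^2}\log\frac{2k}{\epsilon}\Bigr).
\end{equation}
The factor $K(k,\epsilon)$ does not depend on $d$. The following statement, proved in Section~\ref{sec:anatomy}, is the core of the analysis.

\begin{proposition}[Length of a sequence of cuts]\label{prop:key}
Suppose Assumption~\ref{as:stable} holds, and use the thickening of Algorithm~1. Let $h_1,\dots,h_n$ be admissible, and let $\PP_1,\dots,\PP_n\in\cP$ be finitely supported. Suppose that $\E_{\PP_j}h_j>\epsilon/2$ for all $j$, and that
\[
\E_\PP h_j\le0\qquad\text{whenever } i<j\text{ and }\PP\in\cP\bigl(\Thk(\supp\PP_i)\cup\supp\PP^\circ\bigr).
\]
Then $n\le N_\epsilon$.
\end{proposition}

\begin{theorem}[Complexity of Algorithm 1]\label{thm:main}
Suppose Assumptions~\ref{as:stable} and~\ref{as:loss} hold, and every master problem attains a finite optimum. Then Algorithm~1 returns an $\epsilon$-optimal solution after at most $1+MN_\epsilon$ iterations. Each atom returned by the oracle contributes at most $d\exp(Ck^2\Lambda^2\rho^{-6}\epsilon^{-2})$ scenarios. In particular, under the norm \eqref{eq:sup},
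\[
N_\epsilon\le K(k,\epsilon)\,(2d)^{Ck^6\rho^{-6}\epsilon^{-2}\log(2k/\epsilon)}.
\]
Under the norm \eqref{eq:avg}, the iteration bound is independent of $d$.
\end{theorem}

\begin{proof}
\textbf{Part (i): Correctness.} Since $\cP_m(\hat A_m)\subseteq\cP_m$, the master problem relaxes \eqref{eq:dro}. At termination, each oracle value is at most $b_m+\epsilon/2$, so each worst-case value is at most $b_m+\epsilon$.

\textbf{Part (ii): Counting.} Fix a row. Let $x_1,\dots,x_n$ be successive incumbents at which it triggers an update, and let $\PP_1,\dots,\PP_n$ be the returned distributions. Put $h_j=f(\cdot,x_j)-b$. For $i<j$, the master problem that produced $x_j$ contained $\Thk(\supp\PP_i)\cup\supp\PP^\circ$. Proposition~\ref{prop:key} therefore gives $n\le N_\epsilon$. Every iteration except the last updates some row.

Finally, an atom contributes at most $1+|\Theta||Z|$ points. Lemma~\ref{lem:stencil} and $R\le Ck/(\epsilon\rho^2)$ give the stated size.
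\end{proof}

Part (i) does not use the stencil property. An unlucky Gaussian sample can therefore affect the running time, but not the validity of a returned solution. If $\cT$ is finite, Carath\'eodory's theorem reduces any oracle output to at most $(d+2)^2+|\cT|$ atoms with the same moments and value.

\begin{corollary}[One pool for all losses]\label{cor:pool}
Suppose Assumption~\ref{as:stable} holds and $\cT$ is finite. There is a set $S$ with
\[
|S|\le|\supp\PP^\circ|+N_\epsilon\bigl((d+2)^2+|\cT|\bigr)\,d\exp(Ck^2\Lambda^2\rho^{-6}\epsilon^{-2})
\]
such that every admissible $h$ satisfies
\begin{equation}\label{eq:pool}
0\le\sup_{\PP\in\cP}\E_\PP h-\sup_{\PP\in\cP(S)}\E_\PP h\le\epsilon.
\end{equation}
\end{corollary}

\begin{proof}
Start from $S=\supp\PP^\circ$. If some $h$ violates \eqref{eq:pool}, subtract a constant so that its supremum over $\cP(S)$ is zero, and choose $\PP\in\cP$ with $\E_\PP h>\epsilon/2$. By the Richter--Rogosinski theorem \cite[Lemma 3.1]{Shapiro}, the expectations of $q$ integrable functions can be matched by a distribution with at most $q+1$ atoms. We may thus assume that $\PP$ has at most $(d+2)^2+|\cT|$ atoms. Add $\Thk(\supp\PP)$ to $S$ and repeat. By Proposition~\ref{prop:key}, this stops after at most $N_\epsilon$ steps.
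\end{proof}

\subsection{Anatomy of Thickened Cuts}\label{sec:anatomy}

To see the mechanism, take $k=1$ and the norm \eqref{eq:sup}. Suppose the difference of two unit vectors is spread over many coordinates. The reflection that exchanges them preserves the covariance bound, and it moves each coordinate of a typical scenario only slightly. It therefore turns an adverse distribution for one direction into a nearly feasible adverse distribution for the other. Reweighting the stencil reproduces this reflection without new scenarios. Finally, every large enough polynomial-size family of directions contains such a pair.

\subsubsection{Transferring a Distribution between Decisions}

Fix $\delta,\tau\in(0,1]$. For frames $U$ and $V$, put
\[
H_{UV}=(U-V)^\top(U-V)+2\tau^2I.
\]
Call $U$ and $V$ \emph{$(\delta,\tau)$-related} if $\|(U-V)y\|\le\delta\,|H_{UV}^{1/2}y|$ for all $y\in\R^k$. This relation is symmetric and reflexive.

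\begin{lemma}[Transfer]\label{lem:transfer}
Let $U,V$ be $(\delta,\tau)$-related, and let $\xi$ have a finitely supported law in $\cP$. There are finitely valued random variables $\xi'\in\R^d$ and $r\ge0$, defined jointly with $\xi$, such that
\begin{gather*}
|\E\xi'|\le\gamma_0,\qquad \E\xi'\xi'^\top\preceq I,\qquad \E|U^\top\xi'-V^\top\xi|\le3\sqrt k\,\tau,\\
|\xi'-\xi|\le r,\qquad\|\xi'-\xi\|\le\delta r,\qquad \E r^2\le4k.
\end{gather*}
\end{lemma}

\begin{proof}
Write $D=U-V$, $H=H_{UV}$ and $B=U^\top D+\tau^2I$. Since $U$ and $V$ are frames, $B+B^\top=H\succ0$, so $B$ is invertible. Let $\zeta$ be uniform on $\{\pm1\}^k$ and independent of $\xi$. The vector $\omega=(\xi,\zeta)$ satisfies $\E\omega\omega^\top\preceq I$ and $|\E\omega|\le\gamma_0$. Define
\[
F=[\,-D^\top\ \ \sqrt2\,\tau I\,],\qquad y=B^{-1}F\omega,\qquad \xi'=\xi+Dy,\qquad r=|H^{1/2}y|.
\]
Then $FF^\top=H$ and $\xi'=O\omega$, where $O=[\,I\ \ 0\,]+DB^{-1}F$. Because $B^{-1}HB^{-\top}=B^{-1}+B^{-\top}$,
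\[
OO^\top=I-DB^{-1}D^\top-DB^{-\top}D^\top+DB^{-1}HB^{-\top}D^\top=I.
\]
This proves both moment bounds for $\xi'$.

We have $r^2=|Dy|^2+2\tau^2|y|^2$, so $|Dy|\le r$. Relatedness gives $\|Dy\|\le\delta r$. Moreover,
\[
r^2=2y^\top By=2y^\top F\omega\le2r\,|H^{-1/2}F\omega|.
\]
The matrix $H^{-1/2}F$ has $k$ orthonormal rows, and hence $\E r^2\le4k$. Finally,
\[
U^\top\xi'-V^\top\xi=D^\top\xi+(B-\tau^2I)y=\sqrt2\,\tau\zeta-\tau^2y.
\]
Its norm is at most $\sqrt{2k}\,\tau+\tau r/\sqrt2$, which has expectation at most $2\sqrt{2k}\,\tau\le3\sqrt k\,\tau$.
\end{proof}

\subsubsection{Realizing It on the Pool}

The law of $\xi'$ need not belong to $\cP$, and its atoms need not belong to the pool. The next lemma repairs both defects. It allows a separate base point $\xi^0$, which is needed in Section~\ref{sec:dd}. We write $U^\top\PP$ for the law of $U^\top\xi$ under $\PP$.

\begin{lemma}[Rounding]\label{lem:round}
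Suppose Assumption~\ref{as:stable} holds. Let $\ell\ge1$, let $\theta_0\le\rho^2/9$ be a power of two, and thicken with an $R$-stencil, where $R=\sqrt\ell/\theta_0$. Let $\xi^0,\xi,\xi',r$ be finitely valued. Suppose that the law of $\xi$ lies in $\cP$ and that
\[
|\E\xi'|\le\gamma_0,\quad \E\xi'\xi'^\top\preceq I,\quad |\xi'-\xi^0|\le r,\quad \|\xi'-\xi\|\le\frac{\rho\,r}{2R},\quad \E r^2\le\ell.
\]
Then there is $\PP'\in\cP\bigl(\Thk(\supp\xi^0)\cup\supp\PP^\circ\bigr)$ such that, for every frame $U$,
\[
\mathcal W\bigl(U^\top\PP',\ \operatorname{law}(U^\top\xi')\bigr)\le34\sqrt k\,\theta_0/\rho^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Moving to the pool.} Let $\theta$ be the smallest element of $\Theta$ that is at least $r/R$, with $\theta=1$ if $r>R$. Then $\theta\le\max\{\theta_0,2r/R\}$, so $\E\theta^2\le5\theta_0^2$. Also $(1-\theta)r/\theta\le R$ in all cases.

Put $u=(1-\theta)(\xi'-\xi^0)/\theta$, so that $|u|\le R$. Conditionally on $(\xi^0,\xi,\xi',r)$, draw $z\in Z$ with mean $u$ as in Definition~\ref{def:stencil}. The point $\hat\xi=(1-\theta)\xi^0+\theta z$ lies in $\Thk(\supp\xi^0)$ and satisfies
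\[
\hat\xi=(1-\theta)\xi'+\theta(z-u)=(1-\theta)\xi+\theta v,\qquad v=z-u+\frac{1-\theta}{\theta}(\xi'-\xi).
\]
Since $\|v\|\le\rho$, Assumption~\ref{as:stable}(i) gives $\hat\xi\in\cA$ and $\E g_t(\hat\xi)\le\gamma_t+3\theta_0$. Since $z-u$ is conditionally centered,
\[
\E\hat\xi\hat\xi^\top\preceq\bigl((1-\theta_0)^2+\tfrac52\theta_0^2\bigr)I\preceq I,\qquad \E\hat\xi=\E\xi'-e,\quad\text{where }e=\E[\theta\xi'].
\]
The Cauchy--Schwarz inequality yields $|e|\le3\theta_0$ and
\begin{equation}\label{eq:move}
\E|U^\top(\hat\xi-\xi')|=\E\bigl[\theta\,|U^\top(z-u-\xi')|\bigr]\le\sqrt5\,\theta_0\bigl(\sqrt{k/2}+\sqrt k\bigr)\le4\sqrt k\,\theta_0.
\end{equation}

\textbf{Step 2: Restoring the mean.} Let $\lambda=6\theta_0/\rho<1$ and $u_1=(1-\lambda)e/\lambda$. Then $\|u_1\|\le|u_1|\le\rho/2$. Take $z_1\in Z$ with mean $u_1$ as in Definition~\ref{def:stencil}. It satisfies $\|z_1\|\le\rho$ and $\E z_1z_1^\top\preceq I$. Assumption~\ref{as:stable}(i) with $\theta=1$ gives $z_1\in\cA$ and $\E g_t(z_1)\le\gamma_t+1$. Note also that $Z\subseteq\Thk(\supp\xi^0)$.

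The mixture $\mathbb Q=(1-\lambda)\operatorname{law}(\hat\xi)+\lambda\operatorname{law}(z_1)$ has mean $(1-\lambda)\E\xi'$ and second moment at most $I$. Furthermore, $\E_{\mathbb Q}g_t\le\gamma_t+9\theta_0/\rho$.

\textbf{Step 3: Restoring the side constraints.} Let $\lambda'=9\theta_0/\rho^2\le1$ and $\PP'=(1-\lambda')\mathbb Q+\lambda'\PP^\circ$. Then
\[
\E_{\PP'}g_t\le\gamma_t+9\theta_0/\rho-\lambda'\rho=\gamma_t,
\]
so $\PP'\in\cP$, with the required support. Two laws on $\R^k$ with second moments at most $I$ are within $\mathcal W$-distance $2\sqrt k$. The two mixtures thus add at most $2\sqrt k(\lambda+\lambda')\le30\sqrt k\,\theta_0/\rho^2$ to \eqref{eq:move}.
\end{proof}

\subsubsection{Counting Unrelated Decisions}

\begin{lemma}[Packing]\label{lem:packing}
A finite family of frames, no two of which are $(\delta,\tau)$-related, has at most $\exp\bigl(Ck^4\Lambda^2\delta^{-2}\log(2/\tau)\bigr)$ members.
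\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:packing}.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $h_j(\xi)=\varphi_j(U_j^\top\xi)$ and $\nu_j=U_j^\top\PP_j$. Set $\tau=\epsilon/(24\sqrt k)$ and $\delta=\rho/(2R)$, so that $\delta^{-2}\le Ck^2\rho^{-6}\epsilon^{-2}$. Suppose $n>N_\epsilon$. By \eqref{eq:N} and Lemma~\ref{lem:packing}, there are $i<j$ such that $\nu_i$ and $\nu_j$ lie in the same class and $U_i,U_j$ are $(\delta,\tau)$-related.

Apply Lemma~\ref{lem:transfer} with $V=U_i$, $U=U_j$ and $\xi\sim\PP_i$. Then apply Lemma~\ref{lem:round} with $\xi^0=\xi$ and $\ell=4k$. We obtain $\PP'\in\cP(\Thk(\supp\PP_i)\cup\supp\PP^\circ)$ with
\[
\mathcal W(U_j^\top\PP',\nu_j)\le\frac{34\sqrt k\,\theta_0}{\rho^2}+3\sqrt k\,\tau+\mathcal W(\nu_i,\nu_j)\le\frac\epsilon8+\frac\epsilon8+\frac\epsilon4.
\]
Since $\varphi_j$ is $1$-Lipschitz, $\E_{\PP'}h_j\ge\E_{\PP_j}h_j-\epsilon/2>0$. This contradicts the hypothesis.
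\end{proof}

\section{Lower Bounds for Primal Methods}\label{sec:lower}

The instances below have one row, $\gamma_0=0$, and $\cX=\{0\}\cup\cX_1$. The cost is $0$ at the origin and $-1$ on $\cX_1$; it is linear after adding an indicator coordinate. The origin is feasible, and every $x\in\cX_1$ violates the row by more than $\epsilon$. A master problem can thus return an $\epsilon$-optimal solution only if it excludes all of $\cX_1$. In that case we say that its scenarios, or its cuts, \emph{suffice}.

\begin{theorem}[The degree of the polynomial]\label{thm:lower}
Let $\epsilon\le1/32$ and $d\ge\epsilon^{-4}$. There is a binary instance with $\cT=\emptyset$, satisfying Assumptions~\ref{as:stable} and~\ref{as:loss} with $k=\rho=1$ and the norm \eqref{eq:sup}, on which every sufficient pool has at least $d^{c_0/\epsilon^2}$ scenarios.
\end{theorem}

\begin{proof}
Let $\Sigma=I$, $s=\lfloor(32\epsilon)^{-2}\rfloor$, $b=0$, and $\cX_1=\{x\in\{0,1\}^d:\sum_jx_j=s\}$. Take
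\[
\cA=\Bigl\{\xi\in[-2,2]^d:\ \sum_j(|\xi_j|-1)_+\le s\Bigr\},\qquad f(\xi,x)=\frac{(\xi^\top x-3s/2)_+}{\sqrt s}.
\]
The set $\cA$ is convex and contains $[-1,1]^d$. For $x\in\cX_1$, put mass $1/(8s)$ on each of $\pm2x$ and the rest on $0$. This distribution lies in $\cP$ and has expected loss $1/(16\sqrt s)\ge2\epsilon$.

To exclude $x$, the pool must contain some $\xi\in\cA$ with $\xi^\top x>3s/2$. Fix $\xi\in\cA$ and let $\mathcal J=\{j:\xi_j\ge5/4\}$, so $|\mathcal J|\le4s$. If $x$ has $q$ ones in $\mathcal J$, then $\xi^\top x\le2q+5(s-q)/4$. Positive loss therefore requires $q>s/3$. By a union bound, the fraction of $\cX_1$ with this property is at most
\[
2^s(4s/d)^{s/3}=(32s/d)^{s/3}\le d^{-s/6},
\]
where we used $32s\le\sqrt d$. At least $d^{s/6}$ scenarios are needed, and $s\ge(32\epsilon)^{-2}/2$.
\end{proof}

A \emph{fixed distribution cut} is an inequality $\E_\PP f(\xi,x)\le b$ for a single $\PP\in\cP$. The next result shows that Algorithm~1 needs both of its ingredients, already for the loss studied by Scarf \cite{Scarf}.

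\begin{theorem}[Exponential separation of cuts]\label{thm:sep}
Let $\cA=\R^d$, $\cT=\emptyset$, $\cX_1=\{\pm1\}^d$, $f(\xi,x)=(\xi^\top x/\sqrt d-1)_+$, $b=0.15$ and $\epsilon=0.05$.
\begin{itemize}
\item[(i)] A pool of $4d$ scenarios gives the exact worst-case value of every decision.
\item[(ii)] Every sufficient family of fixed distribution cuts has at least $\frac12e^{c_0d}$ members, whatever their supports.
\item[(iii)] There is an exact oracle returning supports of minimum size for which BiCS without thickening, started from $\{0\}$, needs at least $\frac12e^{d/12}$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
The inequality $(t-1)_+\le(t-1+\sqrt2)^2/(4\sqrt2)$ shows that the worst-case value is at most $(\sqrt2-1)/2$. Let $w$ be the centered random variable with values $1\pm\sqrt2$. It has variance $1$ and $\E(w-1)_+=(\sqrt2-1)/2>b+\epsilon$.

\textbf{Part (i).} For $x\in\cX_1$, take $\xi=w\sqrt d\,x_je_j$, where $e_j$ is the $j$th unit vector and $j$ is uniform and independent of $w$. Then $\E\xi=0$, $\E\xi\xi^\top=I$ and $\xi^\top x/\sqrt d=w$. All these distributions are supported on the $4d$ points $\pm(1\pm\sqrt2)\sqrt d\,e_j$.

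\textbf{Part (ii).} Fix $\PP\in\cP$ and put $\Phi(x)=\E_\PP f(\xi,x)$ for $x\in\R^d$. This function is convex and $d^{-1/2}$-Lipschitz. Since $(|t|-1)_+\le t^2/4$, we have $\Phi(x)+\Phi(-x)\le1/4$ on $\cX_1$. The convex set $\mathcal C=\{\Phi\le1/8\}$ thus contains at least half of $\cX_1$. Every point excluded by the cut has distance at least $\sqrt d/40$ from $\mathcal C$. For uniform $x\in\{\pm1\}^d$, Talagrand's inequality \cite{Talagrand} states that
\[
\Pr(x\in\mathcal C)\,\Pr(\operatorname{dist}(x,\mathcal C)\ge t)\le e^{-t^2/16}.
\]
Hence one cut excludes at most a fraction $2e^{-d/25600}$ of $\cX_1$.

\textbf{Part (iii).} At $x$, let the oracle return the two-point law of $wx/\sqrt d$. It is optimal, and the only one-point law in $\cP$ is not. Every generated scenario has norm at most $1+\sqrt2$. By Hoeffding's inequality, it has positive loss for at most a fraction $\exp(-d/(2(1+\sqrt2)^2))\le e^{-d/12}$ of $\cX_1$. Each iteration adds at most two scenarios.
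\end{proof}

Neither structural hypothesis of Theorem~\ref{thm:main} can be dropped.

\begin{proposition}\label{prop:need}
Let $\epsilon=1/5$. If the covariance bound is replaced by $\E\xi_j^2\le1$ for all $j$, then $e^{d/8}$ scenarios can be necessary with $k=1$. With the covariance bound, $e^{k/8}$ scenarios can be necessary.
\end{proposition}

\begin{proof}
Take $\cX_1=\{\pm1\}^d$ and $b=0$. For the first claim, let $\cA=[-1,1]^d$ and $f=(\xi^\top x/d-1/2)_+$. The uniform law on $\pm x$ has value $1/4$. By Hoeffding's inequality, one scenario has positive loss for at most a fraction $e^{-d/8}$ of $\cX_1$.

For the second, let $d=k$, $\cA=\R^k$, $f(\cdot,0)=0$, and $f=(1/2-|\xi-x/\sqrt k|)_+$ on $\cX_1$. The uniform law on $\pm x/\sqrt k$ has value $1/4$. If one scenario has positive loss for both $x$ and $x'$, then $x^\top x'>k/2$. For fixed $x$, this holds for at most a fraction $e^{-k/8}$ of the points $x'$.
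\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Distributionally Robust Chance Constraints}

Following \cite{TZ}, consider $q$ inequalities $\xi^\top v_i(x)\le\beta_i(x)$. At least $p$ of them must hold, with probability at least $1-\alpha$, under every $\PP\in\cP$. The cases $p=q=1$, $p=q>1$ and $1\le p<q$ are the individual, joint and combinatorial chance constraints.

Let $s(\xi,x)$ be the $p$th smallest of the standardized excesses $(\xi^\top v_i(x)-\beta_i(x))/|v_i(x)|$. If $v_i(x)=0$, the excess is $-\infty$ when the inequality holds and $+\infty$ otherwise. The constraint reads
\begin{equation}\label{eq:cc}
\sup_{\PP\in\cP}\PP\bigl(s(\xi,x)>0\bigr)\le\alpha.
\end{equation}
We adapt Algorithm~1 as follows. The master problem imposes \eqref{eq:cc} over $\cP(\hat A)$. The oracle maximizes $\PP(s(\xi,x^*)>\epsilon)$ to within $\epsilon/2$, and the pool is updated if the value exceeds $\alpha+\epsilon/2$. The thickening uses $k=\min\{q,d\}$ and accuracy $\epsilon^2$.

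\begin{corollary}\label{cor:chance}
Consider $M$ constraints of the form \eqref{eq:cc}. Suppose Assumption~\ref{as:stable} holds and every master problem attains a finite optimum. The adapted algorithm stops after at most $1+MN_{\epsilon^2}$ iterations. Its output $x^*$ has cost at most the optimal value, and each constraint satisfies
\[
\sup_{\PP\in\cP}\PP\bigl(s(\xi,x^*)>\epsilon\bigr)\le\alpha+\epsilon.
\]
\end{corollary}

\begin{proof}
The guarantees follow from the relaxation property and the stopping rule. For the count, fix a constraint and let $(x_j,\PP_j)$ be its updates. The function
\[
h_j=\min\{\epsilon,\,s(\cdot,x_j)_+\}-\epsilon\alpha
\]
is an order statistic of $1$-Lipschitz functions and depends on at most $q$ linear forms, so it is admissible. The update rule gives $\E_{\PP_j}h_j>\epsilon^2/2$. For every $\PP$ available to the master problem that produced $x_j$, we have $\E_\PP h_j\le\epsilon\bigl(\PP(s(\xi,x_j)>0)-\alpha\bigr)\le0$. Apply Proposition~\ref{prop:key} with accuracy $\epsilon^2$.
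\end{proof}

\subsection{Decision-Dependent Information}\label{sec:dd}

Fix the norm and $\rho$. Say that a set as in Definition~\ref{def:P} has \emph{convex information} if $\cA$ and all $g_t$ are convex, and Assumption~\ref{as:stable} holds with $\PP^\circ$ equal to the point mass at $0$. For such sets, the pool can be drawn before the information is known.

\begin{theorem}[One pool for all convex information]\label{thm:dd}
Let $\epsilon\in(0,1]$ and $L=(130k/\epsilon^2)^k$. There is a set $S$ with
\[
|S|\le d\exp\bigl(CkL\Lambda^2\rho^{-6}\epsilon^{-2}\bigr)
\]
such that \eqref{eq:pool} holds for every $\cP$ with convex information and every admissible $h$. If we restrict to admissible $h$ that are maxima of $J$ affine functions, one may take $L=J$.
\end{theorem}

\begin{proof}
Let $\theta_0$ be the largest power of two not exceeding $\epsilon\rho^2/(68\sqrt k)$. Take a $(\sqrt L/\theta_0)$-stencil and set $S=\{0\}\cup\Thk(\{0\})$. Lemma~\ref{lem:stencil} gives its size.

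Let $\xi\sim\PP\in\cP$ and $h=\varphi(U^\top\cdot)$. Partition the ball of radius $8k/\epsilon$ in $\R^k$ into at most $(1+128k/\epsilon^2)^k$ cells of diameter at most $\epsilon/4$. With the complement of the ball, there are at most $L$ cells. Let $\bar\xi$ be the conditional mean of $\xi$ given the cell of $U^\top\xi$. Since $\E|U^\top\xi|^2\le k$,
\[
\E|U^\top(\xi-\bar\xi)|\le\frac\epsilon4+2\,\E\bigl[|U^\top\xi|\,\mathbf 1_{\{|U^\top\xi|>8k/\epsilon\}}\bigr]\le\frac\epsilon2.
\]
Thus $\E h(\bar\xi)\ge\E h(\xi)-\epsilon/2$. If $h$ is a maximum of $J$ affine functions, condition instead on the first maximizing piece. Then $\E h(\bar\xi)\ge\E h(\xi)$.

By convexity and Jensen's inequality, the law of $\bar\xi$ lies in $\cP$. Its second moment matrix is at most $I$ and has rank at most $L$, so $\E|\bar\xi|^2\le L$. Apply Lemma~\ref{lem:round} with $\xi^0=0$, with $\bar\xi$ in the roles of both $\xi$ and $\xi'$, and with $r=|\bar\xi|$ and $\ell=L$. It gives $\PP'\in\cP(S)$ with $\E_{\PP'}h\ge\E h(\bar\xi)-\epsilon/2$.
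\end{proof}

Now let $\cA$, $g_t$ and $\gamma_t$ depend on $x$ in any way, with $\mu$ and $\Sigma$ fixed. Suppose that every $\cP(x)$ has convex information and that Assumption~\ref{as:loss} holds. By Theorem~\ref{thm:dd}, any optimal solution of the single master problem on $S$ is $\epsilon$-optimal. No continuity in $x$ is required.

\begin{remark}[Two special cases]
Take the norm \eqref{eq:sup}, $k=\rho=1$ and $J=2$. Theorems~\ref{thm:lower} and~\ref{thm:dd} show that the worst-case number of scenarios is $d^{\Theta(1/\epsilon^2)}$ for $\epsilon\le1/32$ and $d\ge\epsilon^{-4}$, with no logarithmic gap. If instead $\cA=\R^d$ and $\cT=\emptyset$, the norm \eqref{eq:avg} applies, and the pool size is linear in $d$ for fixed $k$ and $\epsilon$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under a covariance bound, a scenario pool does not have to cover the sample space. It only has to reproduce conditional means with controlled noise, and re-optimized weights allow polynomially many points to do this for all decisions. This yields polynomial iteration and scenario bounds for a variant of BiCS, a nearly matching lower bound on the number of scenarios, and an exponential advantage over fixed cuts.

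The bounds count iterations and scenarios. The master problem and the oracle may still be hard, and the exponents are large, so we make no claim about practical running times. We also do not cover exact covariance equalities or discrete supports. Extending the theorem to these settings, and finding the optimal dependence on $k$ and $\rho$, remain open.

\appendix
\section{Supplementary Proofs}

We use the following standard results.
\begin{itemize}
\item[(F1)] \emph{Vapnik--Chervonenkis inequality} \cite[Section 8.3]{Vershynin}, combined with bounded differences. For $n\ge Cd$ independent samples from any law on $\R^d$, with probability at least $1-e^{-c_0n}$ the frequency of every halfspace is within $1/20$ of its probability.
\item[(F2)] \emph{Gaussian matrices} \cite[Theorem II.13]{DS}. The operator norm of an $n\times d$ standard Gaussian matrix exceeds $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$.
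\item[(F3)] \emph{Dual Sudakov inequality} \cite{PT}, \cite[Section 3.3]{LT}. For any norm $\|\cdot\|_*$ on a Euclidean space, the Euclidean ball of radius $R$ can be partitioned into at most $\exp(CR^2(\E\|G\|_*)^2/\eta^2)$ sets of $\|\cdot\|_*$-diameter at most $\eta$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:stencil}: Gaussian Stencils}\label{app:stencil}

\begin{proof}
Take a Euclidean $(\sigma/4)$-net of the ball of radius $R$, with at most $(1+8R/\sigma)^d$ points. Fix a net point $u_0$ and an integer $n\ge Cd$. Let $Y$ be $G$ conditioned on the symmetric event
\[
\|G\|\le4\Lambda,\qquad|G^\top u_0|\le2|u_0|.
\]
By the Markov and Chebyshev inequalities, this event has probability at least $1/2$.

\textbf{Step 1: Finding a shifted sample.} The density of $u_0+\sigma Y$ with respect to the law of $\sigma G$ is at most
\[
\Delta=2\exp\bigl(2R/\sigma+R^2/(2\sigma^2)\bigr).
\]
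The law of $\sigma G$ is therefore a mixture in which the law of $u_0+\sigma Y$ has weight $1/\Delta$. Generate a sample of size at least $2\Delta n$ through this mixture. By Chernoff's bound, except with probability $e^{-n/4}$ it contains points $z_i=u_0+\sigma Y_i$, $i\in[n]$, where the $Y_i$ are independent copies of $Y$.

\textbf{Step 2: Choosing weights.} For a unit vector $v$,
\[
\Pr(|Y^\top v|<1/4)\le2\Pr(|G^\top v|<1/4)\le0.4.
\]
By symmetry, $\Pr(Y^\top v\ge1/4)\ge0.3$. By (F1), except with probability $e^{-c_0n}$, every halfspace $\{y:y^\top v\ge1/4\}$ contains at least $n/4$ of the $Y_i$. The compact convex set
\[
\Bigl\{\sum_ip_iY_i:\ \sum_ip_i=1,\ 0\le p_i\le4/n\Bigr\}
\]
then has support function at least $1/4$ in every direction, so it contains the ball of radius $1/4$.

The joint law of the $Y_i$ has density at most $2^n$ with respect to the Gaussian law. By (F2) with $t=2\sqrt n$, we have $\sum_iY_iY_i^\top\preceq16nI$, except with probability $2^ne^{-2n}\le e^{-n}$.

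On these events, let $|u-u_0|\le\sigma/4$, and choose weights as above with $\sum_ip_iY_i=(u-u_0)/\sigma$. The law with mass $p_i$ at $z_i$ has mean $u$ and covariance at most $64\sigma^2I\preceq I/2$. Also $\|z_i-u\|\le4\sigma\Lambda+\sigma/4\le\rho/2$.

\textbf{Step 3: Union bound.} Since $R/\sigma\ge12$, the choice $n=\lceil Cd\log(R/\sigma)\rceil$ makes the total failure probability over the net at most $e^{-d}$. The required sample size $2\Delta n$ is at most $d\exp(CR^2\Lambda^2/\rho^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:packing}: Packing of Frames}\label{app:packing}

\begin{proof}
For $H\succ0$, call a family \emph{$H$-bounded} if $H_{UV}\preceq H$ for all distinct members $U,V$. Every family is $6I$-bounded. An $H$-bounded family with two or more members has $\det H\ge(2\tau^2)^k$. We show how to halve the determinant by passing to a subfamily.

Let $\mathcal F$ be $H$-bounded and pairwise unrelated, with $|\mathcal F|\ge2$. Put $\kappa=1/(16\sqrt k)$.

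\textbf{Step 1: Making differences small in $\|\cdot\|$.} On $d\times k$ matrices, use the norm $\|D\|_*=\max_{|w|=1}\|Dw\|$. The Gaussian Poincar\'e inequality gives $\E\|G\|^2\le\Lambda^2+1$. Hence a standard Gaussian matrix $\Gamma$ with columns $\Gamma_i$ satisfies
\[
\E\|\Gamma\|_*\le\Bigl(\sum_i\E\|\Gamma_i\|^2\Bigr)^{1/2}\le\sqrt{2k}\,\Lambda.
\]
For fixed $U_0\in\mathcal F$, the matrices $(U-U_0)H^{-1/2}$, $U\in\mathcal F$, have Frobenius norm at most $\sqrt k$. By (F3), there is $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F|\le N_1|\mathcal F'|$, where $N_1=\exp(Ck^3\Lambda^2/\delta^2)$, such that
\[
\|(U-V)H^{-1/2}\|_*\le\delta\kappa\qquad\forall\,U,V\in\mathcal F'.
\]

\textbf{Step 2: Finding a common short direction.} For distinct $U,V\in\mathcal F'$, define the norm $q_{UV}(w)=|H_{UV}^{1/2}H^{-1/2}w|$ on $\R^k$. It satisfies $q_{UV}(w)\le|w|$. Fix $V\in\mathcal F'$. Each other $U\in\mathcal F'$ is unrelated to $V$, so there is a unit vector $w$ with
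\[
\delta\,q_{UV}(w)<\|(U-V)H^{-1/2}w\|\le\delta\kappa.
\]
Replace $w$ by the nearest point of a $\kappa$-net of the unit sphere, of size at most $N_2=(3/\kappa)^k$. By the pigeonhole principle, there are a single unit vector $w$ and a family $\mathcal F''\subseteq\mathcal F'\setminus\{V\}$ such that $|\mathcal F'|\le1+N_2|\mathcal F''|$ and $q_{UV}(w)\le2\kappa$ for all $U\in\mathcal F''$. By the triangle inequality, $q_{UU'}(w)\le4\kappa$ for distinct $U,U'\in\mathcal F''$.

\textbf{Step 3: Reducing the determinant.} For $w'\perp w$ and $t\in\R$,
\[
q_{UU'}(tw+w')^2\le(4\kappa|t|+|w'|)^2\le16(1+k)\kappa^2t^2+(1+1/k)|w'|^2.
\]
Thus $\mathcal F''$ is $H'$-bounded, where
\[
H'=H^{1/2}\bigl[16(1+k)\kappa^2ww^\top+(1+1/k)(I-ww^\top)\bigr]H^{1/2}.
\]
We have $\det H'/\det H\le32k\kappa^2(1+1/k)^{k-1}<1/2$ and $|\mathcal F|\le2N_1N_2\max\{1,|\mathcal F''|\}$.

Start from $H=6I$ and repeat these steps. After at most $1+k\log_2(3/\tau^2)$ rounds, the determinant bound forces the family to have at most one member. The original family therefore has at most $(2N_1N_2)^{1+k\log_2(3/\tau^2)}$ members, which proves the lemma.
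\end{proof}

\end{document}
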